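# Quasi-Polylogarithmic Width for Link Level Equilibria, and Rational Identities of Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear link level equilibrium separates node pairs by their labelled walk counts, provided that it is wide enough. We prove that on graphs with $N$ nodes, width $(\log N)^{O(\log\log N)}$ attains this full power, while width $\Omega(\log N)$ is necessary. The classical upper bound is $N$. The result follows from a general theorem on noncommutative rational functions, which has two further consequences. First, every polynomial identity of $m\times m$ matrices needs algebraic branching programs of size $2^{2^{\Omega(\sqrt{\log m})}}$, a superpolynomial form of a conjecture of Bogdanov and Wee. Second, noncommutative circuits of size $s$ with arbitrarily nested inverses have a randomized black-box identity test using matrices of dimension $s^{O(\log s)}$, in place of exponential dimension.

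## 1. Introduction

Link level graph neural networks keep a hidden state for each pair of nodes. LIGNN (Anonymous) makes this affordable by using a linear layer and predicting from its fixed point. Its Theorem 3.2 shows that the linear layer is as discriminative as the quadratic one, and for fixed width its memory is linear in the size of the graph.

However, the first guarantee lets the width grow, while the second holds it fixed. Standard arguments show that width $N$ suffices for graphs with $N$ nodes. At that width a single source needs $N^2$ numbers, and the benefit of linearization disappears.

The obstacle is algebraic. Two links collide for all parameters of width $m$ exactly when the difference of their walk series is an identity of $m\times m$ matrices. Since a graph is a branching program for its walk series, we need a size lower bound for *all* matrix identities. Bogdanov & Wee (2005) conjectured an exponential one. To our knowledge, no superpolynomial bound has been published.

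Our contributions are the following.

- We place the width needed for full discriminative power between $\Omega(\log N)$ and $(\log N)^{O(\log\log N)}$ (Theorem 5.1).
- We prove a branching program lower bound for all matrix identities that exceeds every quasi-polynomial (Theorem 5.2).
- We show that a nonzero circuit of depth $D$, with any number of inverse gates, is defined and invertible on some matrices of dimension $D^{O(\log D)}$ (Theorem 5.3).

**Paper outline** Section 2 fixes notation. Section 3 gives the two reductions, and Section 4 combines them into the main theorem. Section 5 draws the consequences, Section 6 reviews earlier work, and Section 7 concludes. All proofs are in the appendices.

## 2. Preliminaries

Logarithms are to base 2.

### 2.1. Problem statement

A graph has adjacency matrices $A_1,\dots,A_d$, one for each relation type. A self-loop channel may be included. Let $S_i$ be $A_i$, or $A_i$ with its rows normalized by the out-degrees. An equilibrium of width $m$ consists of row vectors $z_{s,t}\in\mathbb R^m$ with

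$$z_{s,t}=\sum_{i,e}S_i[e,t]\,z_{s,e}\Theta_i+\sum_iA_i[s,t]\,w_i. \tag{1}$$

This is the LIGNN layer. For one-hot edge features, its additional normalization only rescales the parameters $\Theta_i$.

For a word $u$, write $S_u$ and $\Theta_u$ for the corresponding matrix products. For small $\Theta$,

$$z_{s,t}=\sum_{i,u}(A_iS_u)[s,t]\;w_i\Theta_u .$$

We call the array $\big((A_iS_u)[s,t]\big)_{i,u}$ the *profile* of the link. No width separates links with equal profiles. A width is *complete for $N$* if one choice of parameters separates all links with different profiles, across all graphs with at most $N$ nodes.

### 2.2. Towers and their rank

Let $F$ be a field and $\mathcal D$ a finite-dimensional division algebra over $F$. The applications have $\mathcal D=F$, but the induction needs the general case. A *point* of size $m$ is a tuple of $m\times m$ matrices over an extension field $E$ of $F$. A noncommutative polynomial with coefficients in $\mathcal D$ takes values in $\mathcal D\otimes_FM_m(E)$.

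**Definition 2.1.** A *tower* of height $h$ is a sequence $g_1,\dots,g_h$, where $g_i$ is a polynomial in the letters $x_a$ and in $g_1^{-1},\dots,g_{i-1}^{-1}$. Let $\Omega_0$ be the set of all points, and let $\Omega_i$ be the set of points of $\Omega_{i-1}$ where $g_i$ is invertible. Points of $\Omega_h$ are *regular*. The tower is *proper* if it has a regular point.

In each size, $\Omega_i$ is Zariski open. A block triangular point lies in $\Omega_i$ exactly when its diagonal blocks do. Consider a block bidiagonal point with diagonal blocks $B_0,\dots,B_j$ and off-diagonal blocks $Y_1,\dots,Y_j$. The upper right block of $g_i$, called its *corner*, is a sum of terms

$$\varphi_0(B_0)\,Y_{1,a_1}\,\varphi_1(B_1)\cdots Y_{j,a_j}\,\varphi_j(B_j), \tag{2}$$

where the $\varphi$'s are polynomials in the letters and the earlier inverses. These facts follow from multiplying and inverting triangular matrices.

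**Definition 2.2.** Take $B,B'\in\Omega_{i-1}$. In $B\oplus B'$, put the matrix unit $E_{uv}$ in the upper right block of the letter $x_a$. Let
$$H(g_i)\big[(B,r,u),\,(a,b,B',v,r')\big]$$
be the $b$-th coordinate, in a fixed basis of $\mathcal D$, of entry $(r,r')$ of the corner of $g_i$. The tower has *rank at most $R$*, where $R\ge1$, if every finite submatrix of every $H(g_i)$ has rank at most $R$. Here the points are taken over a common field.

For a polynomial $f$, the rank equals that of the coefficient matrix $(f_{uav})$, with rows indexed by words $u$ and columns by $(a,v)$ and the coordinates of $\mathcal D$. This is because distinct words are linearly independent as functions of matrices.

Scaling the letters and passing to a limit shows that the highest and the lowest homogeneous parts of $f$ have no larger rank. The same holds for the lowest part of a power series. A nonzero homogeneous polynomial of degree $n$ has $n$ nonzero blocks in disjoint rows and columns. Hence the degree of a polynomial is at most its rank.

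## 3. Two reductions

A natural way to handle a tower is to treat its lower half with $k\times k$ matrices and its upper half with a perturbation on a second tensor factor. The dimensions then multiply. We show that in positive characteristic the two halves can share one factor, at the price of a small extra factor of *colors*.

### 3.1. Colored towers

A *colored tower* has ordinary letters $y$ and commuting letters $\theta$. At its points, $\theta$ is simultaneously diagonalizable, and the joint eigenvalues of $\theta$ are the *colors*. Its rank is defined using perturbations of the letters $y$ only.

Let $\mathcal F(c,\mu)$ be the affine space of points with $c$ colors, not necessarily distinct, each repeated $\mu$ times along the diagonal, and with arbitrary $y$.

**Lemma 3.1.** *Consider a colored tower of rank at most $R$.*

*(a) Fixing $c$ generic colors turns it into an ordinary tower of rank at most $c^2R$ over a larger division algebra, called its* folding. *The folding's points of size $\mu$ are the points of $\mathcal F(c,\mu)$ with these colors. The letters $\theta$ become constants, and the letters $y$ become linear forms.*

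*(b) If $g_i$ is nonzero somewhere on $\Omega_{i-1}\cap\mathcal F(c,\mu)$, then it is invertible somewhere on this set. The same holds for an ordinary tower in each size.*

### 3.2. Sharing a tensor factor

Let $F$ have characteristic $p>0$, and let $k=p^\kappa$. A *frame* is a tuple of matrices $J=(P_1,Q_1,\dots,P_\kappa,Q_\kappa)$ with
$$Q_lP_l-P_lQ_l=1,\qquad P_l^p=Q_l^p=0,$$
in which matrices with different indices commute. These relations present the algebra $M_k(F)$, and the ordered monomials $J^e$, for $e\in\{0,\dots,p-1\}^{2\kappa}$, form a basis of it. The *standard* frame acts on $(F[x]/(x^p))^{\otimes\kappa}$ by multiplications and derivatives.

Let $\theta=(\alpha,\beta)$ be commuting letters, $\tau$ a scalar indeterminate and $\nu$ a positive integer. We substitute

$$X_a=\sum_e\alpha_{a,e}\,(\tau^{-1}\beta+J)^e+\tau^\nu y_a. \tag{3}$$

For generic scalar $\theta$ and the standard frame, the sums in (3) form a generic tuple of $k\times k$ matrices. A triple $(\theta,J,y)$ is *split* if $\theta$ is simultaneously diagonalizable and commutes with $J$. The matrices $y$ need not commute with $J$.

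**Proposition 3.2.** *Let $g_1,\dots,g_h$ be a proper tower of rank at most $R$. There are integers $e_i$ and a proper colored tower $\bar g_1,\dots,\bar g_h$ of rank at most $R$ with the following property. For every split triple with $(\theta,y)\in\bar\Omega_{i-1}$, we have $X\in\Omega_{i-1}$ and*
$$g_i(X)=\tau^{e_i}\big(\bar g_i(\theta,y)+O(\tau)\big). \tag{4}$$
*If $\Omega_{h'}$ has a point of size $k$, then for all large $\nu$ we can choose $\bar g_1,\dots,\bar g_{h'}$ free of $y$.*

The leading term in (4) does not depend on the frame. So the space on which $J$ acts remains fully available to $y$.

### 3.3. Few colors suffice

**Proposition 3.3.** *Let $c\ge1+h\log R\,\log 2R$. Then every proper colored tower of height $h$ and rank at most $R$ has a regular point in $\mathcal F(c,\mu)$ for some $\mu$.*

## 4. The main theorem

Fix $p>0$, and quantify over all coefficient algebras of characteristic $p$.

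- Let $\Lambda(h,R)$ be the least power of $p$ such that every proper tower of height at most $h$ and rank at most $R$ has a regular point of that size.
- Let $\lambda(n,R)$ be the least power of $p$ such that every nonzero homogeneous polynomial of degree at most $n$ and rank at most $R$ is nonzero at a point of that size.

**Proposition 4.1.** *Let $c$ be a power of $p$.*

*(a) If $c\ge1+2h\log R\log2R$, then $\Lambda(2h,R)\le c\,\Lambda(h,c^2R)$.*

*(b) If $c\ge1+\log R\log2R$, then $\lambda(n^2,R)\le c\,\lambda(n,c^2R)$.*

Thus one factor $c$ halves either the height or the logarithm of the degree. Frames do not exist in characteristic zero, so we first change the characteristic.

**Proposition 4.2.** *Let a proper tower over a field of characteristic zero have height $h$ and rank at most $R$. There is a proper tower over $\overline{\mathbb F}_2$, of height $h$ and rank at most $R$, such that the original has a regular point in every size in which the new tower has one.*

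**Theorem 4.3.** *Over any field, every proper tower of height at most $\ell$ and rank at most $2^\ell$, where $\ell\ge2$, has a regular point of size*
$$m(\ell)=\ell^{O(\log\ell)}.$$
*The number $m(\ell)$ depends only on $\ell$ and the characteristic. Over an infinite field, the point can be chosen over that field.*

## 5. Analysis

### 5.1. Width of the equilibrium

**Theorem 5.1.** *For any number $d\ge2$ of relation types, the least complete width for $N$ lies between*
$$\big(\tfrac12-o(1)\big)\log N\qquad\text{and}\qquad(\log N)^{O(\log\log N)}.$$
*At the upper bound, almost every choice of parameters works.*

So $N^{1+o(1)}$ hidden numbers per source give the full power of the model.

### 5.2. Complexity of matrix identities

An algebraic branching program is an acyclic graph whose edges carry affine linear forms. It computes the sum, over all source–sink paths, of the ordered products of the labels. An *identity* of $m\times m$ matrices is a nonzero polynomial that vanishes at every point of size $m$.

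**Theorem 5.2.** *Over any fixed field, every branching program for an identity of $m\times m$ matrices has at least $2^{2^{\Omega(\sqrt{\log m})}}$ vertices.*

### 5.3. Circuits with inverses

A *rational circuit* has binary sum and product gates and unary inverse gates, all leading to the output. It is *nonzero* if it is defined and nonzero at some point.

**Theorem 5.3.** *Over any fixed field, a nonzero rational circuit of depth $D\ge2$ is defined and invertible at a point of size $D^{O(\log D)}$. Rational circuits of size $s$ have a black-box identity test with one-sided error that makes one random query of dimension $s^{O(\log s)}$.*

Without normalization, a stack of quadratic link layers and linear equilibrium layers is a rational circuit in the adjacency matrices. So two stacks of circuit size $s$ that differ on some weighted graph already differ on one with $s^{O(\log s)}$ nodes.

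## 6. Related Works

**Graph neural networks** Propagation from a single source is also used by Zhu et al. (2021). Small widths are known for networks with analytic non-polynomial activations (Amir et al., 2023). Those arguments depend on the activation and do not apply to (1).

**Matrix identities** Amitsur & Levitzki (1950) proved that the least degree of an identity of $m\times m$ matrices is $2m$, attained by the standard polynomial. Bogdanov & Wee (2005) based a test on this, with dimension linear in the degree. Their conjecture serves as a hypothesis in Arvind et al. (2023). Dimension logarithmic in the number of monomials suffices (Arvind et al., 2019b), but a branching program can have exponentially many monomials. Bharadwaj & Raja (2024) treat $+$-regular circuits of small depth. The recent hitting points of OpenAI (2026), Bhardwaj et al. (2026) and Lu (2026) are explicit, which ours are not, and have polynomial dimension.

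**Rational identities** Hrubeš & Wigderson (2015) raised the problem of identity testing with inverses. The bound of Derksen & Makam (2017) gives dimension linear in the size of a formula, hence exponential in the size of a circuit. Arvind et al. (2019a) record the circuit problem as open and study the case in which only variables are inverted.

**Ideas used** Our rank extends that of Nisan (1991), using the difference calculus of Kaliuzhnyi-Verbovetskyi & Vinnikov (2014). Lemma 3.1 adapts the usual proof that generic matrices form a domain (Amitsur, 1955). Frames are the classical representations of Weyl algebras in characteristic $p$ (Revoy, 1973). Reusing an occupied register is the theme of catalytic computation (Buhrman et al., 2014), and Appendix B uses the folklore swap of two registers by three additions. Appendix C combines halving, as in Forbes & Shpilka (2013), with a rank bound for multiples of the kind proved by Forbes et al. (2016). The lattice changes in Appendix E follow the method of Langton (1975) and Hirai (2019).

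## 7. Discussion and Conclusion

**Limitations.** We do not prove the exponential bound conjectured by Bogdanov and Wee, which would give width $O(\log N)$. In characteristic $p$ our constants depend on $p$. Theorem 5.1 concerns exact arithmetic, and gives no guarantee on numerical margins or on training.

**Conclusion.** A linear link level equilibrium reaches its full discriminative power at quasi-polylogarithmic width. The underlying theorem also rules out small branching programs for matrix identities, and gives a quasi-polynomial identity test for circuits with inverses.

## References

Amir, T., Gortler, S., Avni, I., Ravina, R., and Dym, N. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

Amitsur, S. A. The T-ideals of the free ring. *J. London Math. Soc.*, 1955.

Amitsur, S. A. and Levitzki, J. Minimal identities for algebras. *Proc. AMS*, 1950.

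Anonymous. Link level implicit graph neural networks. ICML submission.

Arvind, V., Chatterjee, A., Datta, R., and Mukhopadhyay, P. Efficient black-box identity testing for free group algebras. *RANDOM*, 2019a.

Arvind, V., Joglekar, P., Mukhopadhyay, P., and Raja, S. Randomized polynomial-time identity testing for noncommutative circuits. *Theory of Computing*, 2019b.

Arvind, V., Chatterjee, A., Ghosal, U., Mukhopadhyay, P., and Ramya, C. On identity testing and noncommutative rank computation over the free skew field. *ITCS*, 2023.

Bharadwaj, G. V. S. and Raja, S. Randomized black-box PIT for small depth +-regular non-commutative circuits. arXiv:2411.06569, 2024.

Bhardwaj, S., Lakhani, F., Mukhopadhyay, P., Saptharishi, R., Shastri, P., and Sinhababu, A. K. Hitting sets from derivations: Waring rank and noncommutative ABPs. arXiv:2609.34436, 2026.

Bogdanov, A. and Wee, H. More on noncommutative polynomial identity testing. *CCC*, 2005.

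Buhrman, H., Cleve, R., Koucký, M., Loff, B., and Speelman, F. Computing with a full memory: catalytic space. *STOC*, 2014.

Derksen, H. and Makam, V. Polynomial degree bounds for matrix semi-invariants. *Adv. Math.*, 2017.

Forbes, M. and Shpilka, A. Quasipolynomial-time identity testing of non-commutative and read-once oblivious algebraic branching programs. *FOCS*, 2013.

Forbes, M., Shpilka, A., Tzameret, I., and Wigderson, A. Proof complexity lower bounds from algebraic circuit complexity. *CCC*, 2016.

Fortin, M. and Reutenauer, C. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. *Sém. Lothar. Combin.*, 2004.

Hirai, H. Computing the degree of determinants via discrete convex optimization on Euclidean buildings. *SIAM J. Appl. Algebra Geom.*, 2019.

Hrubeš, P. and Wigderson, A. Non-commutative arithmetic circuits with division. *Theory of Computing*, 2015.

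Ivanyos, G., Qiao, Y., and Subrahmanyam, K. V. Non-commutative Edmonds' problem and matrix semi-invariants. *Comput. Complexity*, 2017.

Kaliuzhnyi-Verbovetskyi, D. and Vinnikov, V. *Foundations of Free Noncommutative Function Theory*. AMS, 2014.

Langton, S. Valuative criteria for families of vector bundles on algebraic varieties. *Ann. Math.*, 1975.

Lu, Z. Explicit matrix hitting points for noncommutative algebraic branching programs. arXiv:2610.37677, 2026.

Nisan, N. Lower bounds for non-commutative computation. *STOC*, 1991.

OpenAI. One rational matrix hitting point for noncommutative formulas. Preprint, 2026.

Revoy, P. Algèbres de Weyl en caractéristique $p$. *C. R. Acad. Sci. Paris*, 1973.

Zhu, Z., Zhang, Z., Xhonneux, L.-P., and Tang, J. Neural Bellman-Ford networks. *NeurIPS*, 2021.

## A. Proof of Lemma 3.1

Throughout the appendices, we enlarge the field of a point whenever convenient.

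(a) Let $u=(u^1,\dots,u^c)$ be $c$ tuples of indeterminates, each indexed by the letters $\theta$. Add a dummy letter if there are none. Let $\sigma$ permute the tuples cyclically.

The skew polynomial ring $\mathcal D[u][v;\sigma]$ has no zero divisors and is a finite module over its central subring $F[u]^\sigma[v^c]$. Let $F'$ be the fraction field of this subring. Extending scalars to $F'$ gives a finite-dimensional algebra without zero divisors, hence a division algebra $\mathcal D'$. We have $\mathcal D'=\mathcal D\otimes_F\mathcal C$, where $\mathcal C$ is the same construction for $\mathcal D=F$, and $\dim_{F'}\mathcal C=c^2$.

Send $\varphi(u)$ to $\operatorname{diag}(\varphi,\sigma\varphi,\dots,\sigma^{c-1}\varphi)$, and send $v$ to $v$ times the matching cyclic permutation matrix. The image spans $M_c(E_0)$ over $E_0=F(u,v)$, so $\mathcal C\otimes_{F'}E_0=M_c(E_0)$. Now substitute
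$$\theta=u^1,\qquad y_a=\sum_b b\,y_{a,b},$$
where $b$ runs through a basis of $\mathcal C$. This gives a tower over $\mathcal D'$ with the stated points.

An entry of its matrix $H$ in row $(B,r,u)$ is a linear combination of old entries in the $c^2$ rows obtained by attaching a color index to each of $r$ and $u$. The coefficients depend only on these two color indices and on the column. So the new matrix is a sum of $c^2$ matrices of rank at most $R$.

(b) For an ordinary tower and size $m$, use the construction with $c=m$, and take the $y_{a,b}$ to be scalar indeterminates. This is a generic point of size $m$. All values of the tower there lie in the division algebra $\mathcal D'\otimes_{F'}F'(y)$, so each is zero or invertible. For a colored tower, apply this to its folding. ∎

## B. Proof of Proposition 3.2

Call $(\theta,J,y)$ *admissible* if $\theta$ lies in the Zariski closure of the simultaneously diagonalizable tuples commuting with $J$. We prove (4) for all admissible triples, by induction on $i$. Call an admissible triple *good* if $\bar g_1,\dots,\bar g_{i-1}$ are defined and invertible at $(\theta,y)$.

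As part of the induction, each $g_j(X)$ with $j<i$ is given on good triples by one formal Laurent series beginning with $\tau^{e_j}\bar g_j$. Its coefficients are polynomials in $\theta,J,y$ and the inverses of the earlier $\bar g$'s. Geometric series give such expansions for the inverses $g_j(X)^{-1}$. Hence, on good triples,
$$g_i(X)=\sum_e\tau^eG_e(\theta,J,y),$$
where $e$ is bounded below and the $G_e$ are polynomials in $\theta,J,y,\bar g_1^{-1},\dots,\bar g_{i-1}^{-1}$.

**Step 1: the leading order exists.** Let the original tower have a regular point of size $m_0$. A direct sum of $km_0$ copies of a point of $\bar\Omega_{i-1}$ carries a frame commuting with $\theta$. Replace its $y$ by generic matrices. The triple remains good, and $X$ is a generic point of a size divisible by $m_0$. So $g_i(X)\ne0$. Let $e_i$ be the least $e$ for which $G_e$ is nonzero on some good triple, and put $G=G_{e_i}$.

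**Step 2: shifting the frame.** Let $(\theta,J,y)$ be good and split, over a field $E$. Let $\delta$ commute with $\theta$ and $J$. Suppose that adding $\delta$ to one member of $J$ gives a frame $J^+$. We claim that
$$G(\theta,J^+,y)=G(\theta,J,y). \tag{5}$$

Let $\theta_\sigma$ be obtained by adding $\sigma\delta$ to the corresponding member of $\beta$, where $\sigma$ is a new indeterminate. The commutant of $(\theta,J)$ is a product of matrix algebras, so its diagonalizable elements are dense. Hence $(\theta_\sigma,J,y)$ is admissible. It is good because it is good at $\sigma=0$. For the same reason, the series for $g_i$, for all earlier $g_j$ and for their inverses have entries in $E[[\sigma]]((\tau))$. Therefore
$$g_i\big(X(\theta_\sigma,J,y)\big)=\sum_{e\ge e_i}\tau^eG_e(\theta_\sigma,J,y).$$

Apply the ring homomorphism $E[[\sigma]]((\tau))\to E((\tau))$ that sends $\sigma$ to $\tau$. By (3), it sends $X(\theta_\sigma,J,y)$ to $X(\theta,J^+,y)$. Comparing coefficients of $\tau^{e_i}$ gives (5).

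**Step 3: swapping the frame out.** Let a good split triple act on $V$. Extend it to $V\otimes E^k$, and let $J'$ be the standard frame on the second factor. For each index in turn, make the replacements
$$(P,Q)\ \to\ (P+P',Q)\ \to\ (P+P',Q')\ \to\ (P',Q').$$
Every intermediate tuple is a frame, since $(P+P')^p=0$. The three shifts are $P'$, $Q'-Q$ and $-P$. Each commutes with $\theta$ and with the current frame; for the second shift, $[Q'-Q,P+P']=1-1=0$. By (5),
$$G(\theta,J,y)\otimes I_k=G(\theta\otimes I_k,\;J',\;y\otimes I_k).$$

Take the $(1,1)$ entry with respect to the second factor. On the right we get a fixed polynomial in $\theta,y,\bar g_1^{-1},\dots,\bar g_{i-1}^{-1}$, which we define to be $\bar g_i$. So $G=\bar g_i$ on good split triples. By density this holds on all good triples, which proves (4).

**Step 4: properness and rank.** By the choice of $e_i$ and by density, $\bar g_i$ is nonzero at a point of $\bar\Omega_{i-1}$. Lemma 3.1(b) gives $\bar\Omega_i\neq\emptyset$.

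Consider a finite submatrix of $H(\bar g_i)$. Replace each of its points by a $k$-fold direct sum, keeping all indices in the first summand. The entries are unchanged, and every point now carries a frame. Apply (4) to the triangular points of Definition 2.2. It shows that our submatrix is the value at $\tau=0$ of $\tau^{\nu-e_i}$ times a submatrix of $H(g_i)$. So its rank is at most $R$.

**Step 5: the last assertion.** Suppose that $\Omega_{h'}$ has a point of size $k$. Run the construction for $g_1,\dots,g_{h'}$ with the term $\tau^\nu y$ omitted from (3). Only Step 1 needs a change, and there we take generic scalar $\theta$ with the standard frame. This triple is good, because expressions in $\theta$ alone that are invertible at a diagonal point are invertible at a generic scalar point. Also $X$ is generic of size $k$, so $g_i(X)\ne0$. We obtain $\bar g_1,\dots,\bar g_{h'}$ free of $y$.

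Now restore $\tau^\nu y$. Induction with the identity $g^{-1}-g'^{-1}=g^{-1}(g'-g)g'^{-1}$ shows that each $g_j(X)$ with $j\le h'$ changes by $O(\tau^{\nu-C})$. Here $C$ is independent of the good triple and of large $\nu$. So for large $\nu$ these leading terms are unchanged, and we continue the induction from $i=h'+1$. ∎

## C. Proof of Proposition 3.3

**Lemma C.1.** *Let $T$ be a nonzero commutative polynomial in $j+1$ ordered groups, each consisting of $c$ vector variables of a common length. Suppose that across each cut between consecutive groups, $T$ is a sum of at most $R$ products. Then the vector variables can be identified with one another so that $T$ stays nonzero, no two variables of one group are identified, and at most $c+\lceil\log(j+1)\rceil\log R$ variables remain.*

*Proof of the proposition.* Suppose that $\Omega_{i-1}$ has a point $B\in\mathcal F(c,\mu)$. For $i=1$ we take $c=\mu=1$. Replace the colors of $B$ by a tuple of indeterminates $\vartheta$, keeping $y$ fixed. The resulting point $B(\vartheta)$ still lies in $\Omega_{i-1}$.

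A *chain* of length $j$ is a block bidiagonal point with diagonal blocks $B(\vartheta^0),\dots,B(\vartheta^j)$, where the $\vartheta^r$ are independent. Each off-diagonal block is a matrix unit in one letter $y$.

*Some chain has a nonzero corner.* Let $B'$ be a regular point, of size $m'$. The space $\mathcal F(cm',\mu)$ contains the sum of $c\mu$ copies of $B'$, so $g_i$ is nonzero at its generic point. It also contains the sum $B^*$ of $m'$ independent copies of $B(\vartheta)$, whose colors are generic. Thus, as a function of $y$, $g_i$ has a nonzero Taylor series at $B^*$.

The term of order $j$ in a direction $Y$ is the corner at the bidiagonal point with $j+1$ diagonal blocks $B^*$ and off-diagonal blocks $Y$. Expand this corner by (2) into matrix units and direct summands. Some term is nonzero, and it stays nonzero when its diagonal blocks receive independent variables.

*A shortest such chain has $j\le R$.* Choose a nonzero coordinate $T$ of an entry of its corner. Cutting the chain at its $r$-th off-diagonal block defines a row and a column of $H(g_i)$. Row $r$ and column $r$ meet in $T$. For $r<r'$, row $r$ and column $r'$ meet in a corner entry of a shorter chain, which is zero. So $H(g_i)$ has a nonsingular triangular $j\times j$ submatrix.

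*Identifying colors.* By (2), $T$ is a sum of products of rational functions of the separate $\vartheta^r$. Across each cut its values form a submatrix of $H(g_i)$, so its rank there is at most $R$. Clear denominators separately in each group and apply Lemma C.1. We obtain a point with at most $c+\log R\log2R$ colors at which $g_i\ne0$. It lies in $\Omega_{i-1}$, because each diagonal block still has independent generic colors.

Take the direct sum of the points obtained by cyclically shifting these color variables. All multiplicities are now equal, so Lemma 3.1(b) gives a point of $\Omega_i$ with the same number of colors. After $h$ steps we have the stated bound. Including unused colors in the last cyclic shift gives any larger number of colors. ∎

### C.1. Proof of Lemma C.1

We use induction on $L=\lceil\log(j+1)\rceil$. The case $L=0$ is trivial. Split the groups into two consecutive parts of at most $2^{L-1}$ groups each. Apply the induction hypothesis to the left part, treating the other variables as constants, and then to the right part. The hypothesis on cuts is preserved.

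After padding, we have a nonzero polynomial in left variables $a_1,\dots,a_n$ and right variables $b_1,\dots,b_n$, where $n\le c+(L-1)\log R$. It is a sum of $R$ products across this cut. Choose a maximal set of indices $l$ for which we can set $a_l=b_l$ without making it zero, and treat those variables as constants. Let $K$ be the set of remaining indices. The resulting polynomial vanishes whenever $a_l=b_l$ for some $l\in K$.

Take independent generic vectors $\xi_l,\eta_l$, and form the following evaluation matrix, indexed by subsets of $K$.

- In row $I$, put $a_l=\xi_l$ for $l\in I$ and $a_l=\eta_l$ otherwise.
- In column $I'$, put $b_l=\eta_l$ for $l\in I'$ and $b_l=\xi_l$ otherwise.

If $I\neq I'$, some $a_l$ equals $b_l$, so the entry is zero. If $I=I'$, the arguments are independent, so the entry is nonzero. Hence $2^{|K|}\le R$, and at most $n+\log R$ variables remain. ∎

## D. Proof of Proposition 4.1 and Theorem 4.3

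### D.1. Proof of Proposition 4.1

We may assume that the right-hand sides are finite.

(a) Let $k=\Lambda(h,c^2R)$, and take a proper tower of height $2h$ and rank at most $R$. Its lower half has a regular point of size $k$. Proposition 3.2 gives a colored tower whose lower half is free of $y$. By Proposition 3.3, its folding with $c$ colors is proper.

The lower half of the folding consists of invertible constants, so it can be dropped. What remains has height $h$ and rank at most $c^2R$, and therefore has a regular point of size $k$.

This is a regular point $(\theta,y)\in\mathcal F(c,k)$ of the colored tower. Put the standard frame on each of its $c$ blocks. The triple is split, so by (4) the point $X$ is regular for the original tower. It has size $ck$.

(b) Let $k=\lambda(n,c^2R)$, and let $f\ne0$ be homogeneous of degree $n'\le n^2$ and rank at most $R$. Passing to a nonzero coordinate, we may assume $\mathcal D=F$.

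Mark the positions divisible by $n+1$. There are $j\le n$ marks, and each of the $j+1$ gaps has length at most $n$. Choose a word in the support of $f$, with marked letters $a_1,\dots,a_j$. We claim that there are points $B_0,\dots,B_j$ of size $k$, and indices $r_l,r'_l$, such that
$$\sum_{u_0,\dots,u_j}f_{u_0a_1u_1\cdots a_ju_j}\prod_{l=0}^ju_l(B_l)[r_l,r'_l]\ne0, \tag{6}$$
where the words $u_l$ have the lengths of the gaps.

To see this, begin with the linear functional on each gap that extracts the chosen subword, and replace these functionals one at a time. Fixing all but one of them leaves a nonzero homogeneous polynomial of degree at most $n$. Its coefficient matrix consists of linear combinations of rows and columns of that of $f$, so its rank is at most $R$. Thus some entry at some point of size $k$ is nonzero on it. This entry is the new functional.

Now place $B_0,\dots,B_j$ on the diagonal, and the matrix unit $E_{r'_{l-1}r_l}$ in block $(l-1,l)$ of the letter $a_l$. The sum (6) is a multihomogeneous component of an entry of the corner. So the corner is nonzero for generic $B_l$. Generic $B_l$ are supplied by (3) with $j+1$ generic colors. Hence the part of $f(X)$ of degree $j$ in $y$ is nonzero on a split triple.

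Take $\nu>2\kappa(p-1)n'$. Then different degrees in $y$ occupy disjoint increasing ranges of powers of $\tau$. So the leading term $\bar f$ of Proposition 3.2 is homogeneous in $y$, of degree at most $j\le n$. Its folding with $c$ colors is nonzero by Proposition 3.3 and has rank at most $c^2R$. It is therefore nonzero at a point of size $k$. As in (a), $f$ is nonzero at a point of size $ck$. ∎

### D.2. Proof of Theorem 4.3

By Proposition 4.2 we may assume characteristic $p>0$. We may also assume that $\ell$ is large in terms of $p$. There are two base cases.

- $\Lambda(1,R)\le\lambda(R,R)$. Take the highest homogeneous part, whose degree and rank are at most $R$, and use Lemma 3.1(b).
- $\lambda(2,R)\le p^2$. A word of length at most 2 is isolated by superdiagonal matrix units of size at most 3.

Let $r=\lceil\log\ell\rceil$, and let $c$ be the least power of $p$ with $c\ge8\ell^3$. Apply Proposition 4.1(a) $r$ times, then the first base case, then Proposition 4.1(b) $r+1$ times.

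All ranks encountered are at most $2^\ell c^{4r+2}\le2^{2\ell-1}$, and all heights are at most $2\ell$. So the conditions on $c$ hold throughout. The degree starts at no more than $2^{2\ell}\le2^{2^{r+1}}$ and ends at 2. We may therefore take
$$m(\ell)=p^2c^{2r+1}=\ell^{O(\log\ell)}.$$
Finally, a nonempty Zariski open subset of affine space over an infinite field has a point over that field. ∎

## E. Proof of Proposition 4.2

We use the following published criterion (Fortin & Reutenauer, 2004; Ivanyos et al., 2017). *A square matrix of affine linear forms over an algebraically closed field is singular at every matrix point if and only if there are subspaces $U,W$, with $\dim W<\dim U$, such that all its coefficient matrices, including the constant one, map $U$ into $W$.*

The coefficients of the tower generate a field that embeds in a finite extension of $\mathbb Q_2$. Rank, and the existence of regular points of a given size, are conditions at generic points, so the embedding preserves them. Pass to the maximal unramified extension. Its integers form a discrete valuation ring $\mathcal O$, with uniformizer $\pi$ and residue field $\overline{\mathbb F}_2$. In this appendix a bar denotes reduction modulo $\pi$.

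We rescale the $g_i$ by powers of $\pi$ and construct the $\bar g_i$ inductively. At stage $i$, a *representation* of a function $g$ is a square matrix
$$M=\begin{pmatrix}L&v\\u&a\end{pmatrix}$$
of affine linear forms over $\mathcal O$, where $a$ is a single entry, such that:

1. On $\Omega_{i-1}$, $L$ is invertible and $g=a-uL^{-1}v$.
2. On $\bar\Omega_{i-1}$, $\bar L$ is invertible, and the entries of its inverse are polynomials in the letters and in $\bar g_1^{-1},\dots,\bar g_{i-1}^{-1}$.

We maintain that integral points reducing into $\bar\Omega_{i-1}$ lie in $\Omega_{i-1}$. At such points, a represented function is integral and reduces to $\bar a-\bar u\bar L^{-1}\bar v$.

**Existence.** Letters and constants in $\mathcal O$ have representations with empty $L$. For a sum, use $L'\oplus L''$. For a product $g'g''$, use the block triangular system
$$L''\xi+v''=0,\qquad u''\xi+a''-\zeta=0,\qquad L'\eta+v'\zeta=0,$$
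with output $u'\eta+a'\zeta$. For $j<i$, the function $g_j^{-1}$ is the last diagonal entry of $M_j^{-1}$, where $M_j$ represents $g_j$. Taking $L=M_j$, condition 2 follows from the block inversion formula. Hence some $\pi^ng_i$ has a representation.

**Division by $\pi$.** Suppose that $g$ is represented and that $\bar a-\bar u\bar L^{-1}\bar v$ vanishes on $\bar\Omega_{i-1}$. Then $\bar M$ is singular there. By density and direct sums, it is singular at all points. Take $U,W$ from the criterion.

Let $U_0$ consist of the vectors of $U$ with last coordinate zero, and let $W_0$ be the projection of $W$ that forgets the last coordinate. The coefficients of $\bar L$ map $U_0$ into $W_0$, and $\bar L$ is invertible somewhere. So
$$\dim U-1\le\dim U_0\le\dim W_0\le\dim W\le\dim U-1.$$
Thus $U$ contains a vector with last coordinate 1, and $W$ is the graph of a linear form on $W_0$.

Change bases in the rows and columns of $L$, and add constant combinations of the first rows and columns of $M$ to its last row and column. These operations lift to $\mathcal O$ and preserve $g$ and conditions 1 and 2. They bring $M$ to the form on the left below, with $L_1,L_2$ square:
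$$\begin{pmatrix}L_1&\pi B&\pi v_1\\C&L_2&v_2\\u_1&\pi u_2&\pi a_1\end{pmatrix}\ \longmapsto\ \begin{pmatrix}L_1&B&v_1\\\pi C&L_2&v_2\\u_1&u_2&a_1\end{pmatrix}.$$
The arrow divides the first block row and the last row by $\pi$, and multiplies the first block column by $\pi$. The new Schur complement is $g/\pi$. Condition 2 persists, because the new $\bar L$ is block triangular and $\bar L_1^{-1},\bar L_2^{-1}$ are blocks of the old $\bar L^{-1}$. So $g/\pi$ is represented.

**Termination.** Choose a size in which both $\Omega_i$ and $\bar\Omega_{i-1}$ have points. The lifts of a point of $\bar\Omega_{i-1}$ are Zariski dense, so $g_i$ is nonzero at one of them. Represented functions are integral there, so division by $\pi$ must stop.

We arrive at a rescaled $g_i$ with a nonzero reduction $\bar g_i$. It has the form required of a tower by condition 2, and $\bar\Omega_i\ne\emptyset$ by Lemma 3.1(b). Every lift of a point of $\bar\Omega_i$ lies in $\Omega_i$. This completes the induction and proves the claim about sizes.

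Finally, every finite submatrix of $H(\bar g_i)$ at points over $\overline{\mathbb F}_2$ is the reduction of a submatrix of $H(g_i)$. Such points are dense, so the rank is at most $R$. ∎

## F. Proof of Theorems 5.1–5.3

### F.1. Proof of Theorem 5.1

*Upper bound.* Take two links with different profiles, in graphs with at most $N$ nodes. For some $i$, the series
$$f=\sum_u\big((A_iS_u)[s,t]-(A'_iS'_u)[s',t']\big)\,u$$
is nonzero. Its coefficient matrix has rank at most $2N$, and hence so does that of its lowest homogeneous part. By Theorem 4.3, this part is nonzero on real matrices of size $m=m(\lceil\log2N\rceil)$.

So at width $m$, the difference of the two representations is a nonzero rational function of $(w,\Theta)$. There are finitely many pairs of links. Almost every parameter choice therefore makes all the systems (1) uniquely solvable and separates all the pairs.

*Lower bound.* Take nodes $(I,\epsilon)$ with $I\subseteq\{1,\dots,2m\}$ and $\epsilon=\pm1$. For $i\notin I$, join $(I,\epsilon)$ to
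$$\big(I\cup\{i\},\ \epsilon\,(-1)^{|\{j\in I:\,j>i\}|}\big)$$
by a path that spells a fixed-length binary code for $i$ in two relation types. Add a source $s$ with an edge to $(\emptyset,+1)$. Add edges to new sinks so that all other nodes have the same out-degree. The graph has $4^mm^{O(1)}$ nodes.

Let $t_\pm=(\{1,\dots,2m\},\pm1)$. The links $(s,t_+)$ and $(s,t_-)$ have different profiles, since the code of the identity permutation leads only to $t_+$. Let $Y_i$ be the matrix accumulated along the path for $i$, including normalization and any self-loops. Then $z_{s,t_+}-z_{s,t_-}$ is a row vector times
$$\sum_\sigma\operatorname{sgn}(\sigma)\,Y_{\sigma(1)}\cdots Y_{\sigma(2m)}.$$
This vanishes at width $m$ by the Amitsur–Levitzki theorem. ∎

### F.2. Proof of Theorem 5.2

Split each path spelling $uav$ at the vertex just before it reads $a$. This shows that a program with $N$ vertices computes a polynomial of rank at most $N$. If the polynomial is nonzero, Theorem 4.3 makes it nonzero in size $m(\lceil\log 2N\rceil)$. By direct sums it is nonzero in every larger size. An identity of $m\times m$ matrices therefore satisfies $\log m=O((\log\log N)^2)$. ∎

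### F.3. Proof of Theorem 5.3

Unfold the circuit into a formula with at most $2^D$ leaves. At a triangular point with two diagonal blocks, the corner of a subformula is a sum of terms $\varphi(B)Y_a\psi(B')$, one for each variable leaf. So its rank is at most its number of leaves.

Let $g_i$ be the product of all arguments of inverse gates that themselves have inverses nested to depth exactly $i-1$. These subformulas are disjoint, so $g_i$ has rank at most $2^D$. If $g_i=a_1\cdots a_r$ is invertible, then
$$a_l^{-1}=a_{l+1}\cdots a_r\,g_i^{-1}\,a_1\cdots a_{l-1}.$$
So the $g_i$, followed by the output, form a tower of height at most $D+1$. It is proper by Lemma 3.1(b). Theorem 4.3 gives a regular point of size $m=m(D+1)$.

At generic matrices of this size, each gate computes $G/\delta$, where the entries of $G$ and the scalar $\delta$ are polynomials of degree at most $(2m)^D$. This follows by induction, using $(G/\delta)^{-1}=\delta\operatorname{adj}(G)/\det G$. The circuit is defined and invertible wherever $\det G\ne0$ for the output and for every inverted gate. These are at most $s+1$ nonzero polynomials, each of degree at most $m(2m)^D$.

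Choose all entries independently from a set of size $3(s+1)m(2m)^D$, in an extension field if necessary. By the Schwartz–Zippel lemma, a nonzero circuit returns a nonzero value with probability at least $2/3$. A circuit that is not nonzero never does. Taking $D=s$ gives the test. ∎
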